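# Exact Conditions for the Existence of Optimal Team Policies under Singular Observations: Closedness and Bell Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi proved the existence of optimal policies for static teams whose observation channels are dominated and continuous in total variation. For compact action spaces, we determine in two settings exactly how far domination can be relaxed. First, suppose that the law of the observations has the same null rectangles as some dominated law. Then every integrable cost has an optimal policy if and only if the set of strategic measures with common randomness is closed. Second, let each agent observe a type and one component of an infinite, conditionally i.i.d. sequence. Assume that the types have a dominated law, and that each one-letter law is equivalent to the product of its marginals and has maximal correlations below one. Then optimal policies exist for all action spaces and integrable costs if and only if the one-letter laws are Bell local. For a team with two binary symmetric channels, this gives a sharp threshold at crossover probability $\sin^2(\pi/8)$. For its Brownian analogue, the threshold is Tsirelson's bound.

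## I. Introduction

A team is a group of agents who share one cost function but act on different observations. The model goes back to Marschak [1] and Radner [2], and Witsenhausen [3] showed that many dynamic teams reduce to static ones. We refer to [4] for a survey.

Even a static team with finitely many actions may have no optimal policy. Along a minimizing sequence, the agents can coordinate through ever finer features of their observations, and this coordination can be lost in the limit.

Two methods are used to exclude this behavior. The strategic measure method [5], [6] proves that a set of joint laws of the state, observations and actions is closed. Saldi [7] instead placed a $w^*$-topology on each agent's policies, and obtained existence for dominated channels that are continuous in total variation. Yüksel [8] showed that continuity is needed only in the actions. What remains is *domination*: the observations have a density with respect to a product measure, as in the work of Milgrom and Weber [9] and Balder [10] on games. Gupta [11] and Saldi [12] also allow a commonly observed variable.

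Without domination, the expected cost can be discontinuous in the policies [13]. The set $L_C$ of strategic measures with common randomness can also fail to be closed [4, Theorem 4.3]. These facts do not tell us which information structures still have optimal policies, and we know of no earlier necessary and sufficient condition. In this paper we prove two, for compact action spaces.

The first is a converse to the strategic measure method (Theorem 2). Suppose that the products of events that have probability zero are the same as under some dominated law. Then closedness of $L_C$ is *necessary* for every integrable cost to have an optimal policy. Hence, in this class, no method can prove existence for all such costs beyond the range where $L_C$ is closed.

The second describes what happens when channels with positive densities, as in [7], are used infinitely often on a conditionally i.i.d. source (Theorem 3). Assume that the agents' types have a dominated law and that the one-letter maximal correlations are below one. Both assumptions are automatic for finite parameter sets and alphabets. Then optimal policies always exist exactly when the one-letter laws have a local hidden variable model in the sense of Bell [14]. In the finite case this is a linear feasibility problem, and its failure produces a bounded continuous cost with finitely many actions and no optimal policy.

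The positive half of Theorem 3 contains the static theorem of [7] for compact action spaces. It also covers teams with singular observations, no common information, and an expected cost that is not lower semi-continuous in the topology of [7]. In two examples, the boundary of existence is given by the CHSH inequality [15] and by Tsirelson's inequality [16].

The first proof rests on a convergence theorem of Simons [17]. The second uses a low-influence estimate of the kind developed by Mossel [18] and applied to non-interactive simulation in [19]. Bell inequalities have appeared in team theory before, as a way of comparing classical and quantum strategies [4], [20], [21]. Here all policies are classical, and the inequalities decide whether the optimum is attained.

Section II describes the model. Section III proves that closedness is necessary, and Section IV proves the Bell criterion. Sections V and VI treat binary symmetric channels and Brownian observations. Section VII lists the questions left open.

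### A. Notation and Conventions

A Borel space is a Borel subset of a Polish space. We write $\mathcal P(\mathsf E)$ for the probability measures on $\mathsf E$, with the weak topology. For a compact metric space $\mathsf U$, the space $L_1(R,C(\mathsf U))$ consists of the measurable functions $c(e,\mathbf u)$ that are continuous in $\mathbf u$ and have finite norm $\int\max_{\mathbf u}|c(e,\mathbf u)|\,R(de)$. The measure with density $h$ with respect to $R$ is written $hR$. Distances between measures are in total variation. A *rectangle* is a product of Borel sets, one for each agent.

## II. Static Team Model

The state $x$ and the observations $y_1,\dots,y_N$ take values in Borel spaces $\mathsf X,\mathsf Y_1,\dots,\mathsf Y_N$ and have joint law $\mathbb P$. Let $P$ be the law of $\mathbf y$ on $\mathsf Y=\prod_i\mathsf Y_i$, and let $\mu_i$ be the law of $y_i$. A probability measure on $\mathsf Y$ is *dominated* if it is absolutely continuous with respect to $\bigotimes_i\mu_i$. Throughout, the action spaces $\mathsf U_i$ are compact metric spaces, and $\mathsf U=\prod_i\mathsf U_i$.

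Let $\Gamma_i$ be the set of stochastic kernels on $\mathsf U_i$ given $\mathsf Y_i$, modulo $\mu_i$-null sets. As in [7], it carries the $w^*$-topology induced by $L_1(\mu_i,C(\mathsf U_i))$. The set of policies $\mathbf\Gamma=\prod_i\Gamma_i$ is then compact and metrizable.

For each $i$, fix a refining sequence of finite partitions that generates the Borel sets of $\mathsf Y_i$. A *cell of level $n$* is a product of atoms of the $n$th partitions. A *step function* is constant on the cells of some level, and a *step cost* is a step function with values in $C(\mathsf U)$. Step costs are dense in $L_1(R,C(\mathsf U))$ for every $R\in\mathcal P(\mathsf Y)$.

We represent $\gamma_i(\cdot|y_i)$ by the limit of its $\mu_i$-averages over the atoms containing $y_i$, and by a fixed point mass where this limit is undefined. By martingale convergence this is a version of $\gamma_i$, and it is jointly Borel in $(\gamma_i,y_i)$.

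A *joint rule* is a stochastic kernel $\kappa$ on $\mathsf U$ given $\mathsf Y$. A policy drawn by common randomness from $\Lambda\in\mathcal P(\mathbf\Gamma)$ gives the joint rule
$$\kappa_\Lambda(d\mathbf u|\mathbf y)=\int\prod_i\gamma_i(du_i|y_i)\,\Lambda(d\gamma).$$
For a probability measure $R$ on $\mathsf Y$ or on $\mathsf X\times\mathsf Y$, put
$$J_R(c,\kappa)=\iint c\;\kappa(d\mathbf u|\mathbf y)\,dR .$$
We write $J_R(c,\Lambda)$ when $\kappa=\kappa_\Lambda$, and $J_R(c,\gamma)$ when $\Lambda$ is the point mass at $\gamma$.

For $R\in\mathcal P(\mathsf Y)$, the joint rules modulo $R$-null sets form a $w^*$-compact metrizable subset of $L_1(R,C(\mathsf U))^*$. Let $L_C(R)$ be its convex subset $\{\kappa_\Lambda:\Lambda\in\mathcal P(\mathbf\Gamma)\}$. The measures $\mathbb P\otimes\kappa_\Lambda$ are the strategic measures with common randomness of [4], [6]. Since $\mathbb P$ is fixed, they form a weakly closed set exactly when $L_C(P)$ is $w^*$-closed.

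**Definition 1.** A cost $c$ is *integrable* if $c\in L_1(\mathbb P,C(\mathsf U))$. A policy is *optimal* for $c$ if it minimizes $J_{\mathbb P}(c,\cdot)$ over $\mathbf\Gamma$.

Replacing an integrable cost by its conditional expectation given $\mathbf y$ changes no expected cost, so the state can be dropped when convenient. If an optimal policy exists, then so does a deterministic one: fix suitable values of the agents' private randomizations and apply Fubini's theorem.

### A. Auxiliary Results

The first two results are known; see [7]–[10] and [4, Theorem 4.1]. We include their short proofs.

**Proposition 1.** *If $R$ is dominated, then $J_R(c,\cdot)$ is continuous on $\mathbf\Gamma$ for every $c\in L_1(R,C(\mathsf U))$, and $L_C(R)$ is compact.*

*Proof.* Absorbing the density into $c$, we may take $R=\bigotimes_i\mu_i$. For $c=\prod_i1_{A_i}(y_i)g_i(u_i)$ with $g_i\in C(\mathsf U_i)$, the expected cost is a product of continuous functions. Such costs span a dense subspace, and norm convergence of costs gives uniform convergence on $\mathbf\Gamma$. Finally, $L_C(R)$ is a continuous image of $\mathcal P(\mathbf\Gamma)$. ∎

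**Proposition 2.** *If $L_C(P)$ is closed, then every integrable cost, and every lower semi-continuous cost $c:\mathsf X\times\mathsf Y\times\mathsf U\to[0,\infty]$, has an optimal policy.*

*Proof.* A cost of the second kind is an increasing limit of bounded continuous costs. So in both cases $J_{\mathbb P}(c,\cdot)$ is lower semi-continuous on the compact set $L_C(P)$, and it has a minimizer $\kappa_\Lambda$. Some policy has cost at most the $\Lambda$-average. ∎

The last result is Simons' theorem, stated for infima.

**Theorem 1** ([17, Theorem 3]). *Let $\{\varphi_n\}$ be a uniformly bounded sequence of real functions on a set $K$, and let $S\subset K$. Suppose that every function $\sum_n\lambda_n\varphi_n$ with $\lambda_n\ge0$ and $\sum_n\lambda_n=1$ attains its infimum over $K$ at a point of $S$. Then*
$$\inf_K\liminf_n\varphi_n=\inf_S\liminf_n\varphi_n .$$

## III. Necessity of Closedness for Static Team Problems

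In this section we prove a converse of Proposition 2. It does not follow from convexity alone. For example, take the convex hull of two disjoint discs and remove one endpoint of a straight edge. The remaining set is convex and not closed, yet every linear function attains its minimum on it.

We impose the following assumption.

**Assumption 1.** There is a dominated $Q\in\mathcal P(\mathsf Y)$ with the same null rectangles as $P$.

*Remark 1.* Let the observations be conditionally independent given $x$, with channels $W_i$. Suppose that, for each $i$ and each $A$ with $\mu_i(A)>0$, we have $W_i(A|x)>0$ for almost every $x$. Then Assumption 1 holds with $Q=\bigotimes_i\mu_i$. The exceptional set may depend on $A$, so no densities are required. Lemma 3 below gives a large class of singular examples.

### A. Approximation of Observation Laws

The first lemma uses the separation argument familiar from problems with given marginals [22].

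**Lemma 1.** *Let $R,R'\in\mathcal P(\mathsf Y)$ have the same null rectangles. Let $A$ be a rectangle with $R(A)>0$, and let $\varepsilon>0$. Then there is a probability measure $R_A\ll R'$, concentrated on $A$, whose marginals are within $\varepsilon$ of those of $R(\cdot|A)$.*

*Proof.* Let $R'_i$ be the marginals of $R'$. The tuples of marginal densities of probability measures $\lambda\ll R'$ concentrated on $A$ form a nonempty convex subset of $\prod_iL_1(R'_i)$. The marginals of $R(\cdot|A)$ also define a point of this space.

Suppose that this point is outside the closure of the convex set. Then there are bounded Borel functions $\psi_i$ and a number $t$ such that $\psi(\mathbf y)=\sum_i\psi_i(y_i)$ satisfies
$$\int\psi\,d\lambda\le t<\int\psi\,dR(\cdot|A)\qquad\text{for all such }\lambda .$$
The first inequality forces $A\cap\{\psi>t\}$ to be $R'$-null. This set is the union of the rectangles $A\cap\prod_i\{\psi_i>t_i\}$ over rational $t_i$ with $\sum_it_i>t$. Hence it is also $R$-null, which contradicts the second inequality. ∎

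**Lemma 2.** *Let $R^n,R\in\mathcal P(\mathsf Y)$ agree on the cells of level $n$, and let the marginals of $R^n$ converge to those of $R$ in total variation. Then $J_{R^n}(c,\Lambda)\to J_R(c,\Lambda)$ for every step cost $c$ and every $\Lambda\in\mathcal P(\mathbf\Gamma)$.*

*Proof.* By bounded convergence, it suffices to consider a single policy. By linearity and the Stone–Weierstrass theorem, it then suffices to compare the integrals of $\prod_if_i(y_i)$ for Borel functions with $|f_i|\le1$.

Choose step functions $f_i'(y_i)$ with $|f_i'|\le1$ and $\int|f_i-f_i'|\,dR<\varepsilon$. For large $n$, the same bounds hold under $R^n$, and $\prod_if_i'$ has equal integrals under $R^n$ and $R$. The two integrals of $\prod_if_i$ therefore differ by at most $2N\varepsilon$. ∎

### B. Characterization of Existence

We can now prove the main result of this section.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix compact action spaces. The following are equivalent.*

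1. *Every integrable cost has an optimal policy.*
2. *Every lower semi-continuous cost with values in $[0,\infty]$ has an optimal policy.*
3. *$L_C(P)$ is closed.*

*Proof.* Proposition 2 gives (3)⇒(2).

For (2)⇒(1), write $c\in L_1(P,C(\mathsf U))$ as a series $\sum_nc_n$ of bounded continuous costs with summable norms. The cost $\sum_n(c_n+\max_{\mathbf u}|c_n|)$ is nonnegative and lower semi-continuous. It differs from $c$ almost everywhere by an integrable function of $\mathbf y$, so it has the same optimal policies.

Now assume (1). Let $K$ be the closure of $L_C(P)$, and fix $\kappa\in K$. An optimal policy also minimizes its cost over $K$. Thus Theorem 1 shows that every bounded sequence $\{c_n\}$ in $L_1(P,C(\mathsf U))$ satisfies
$$\liminf_nJ_P(c_n,\kappa)\ \ge\ \inf_{\gamma\in\mathbf\Gamma}\liminf_nJ_P(c_n,\gamma).\tag{1}$$
We use this inequality twice: to transfer $\kappa$ from $P$ to $Q$, and then to transfer it back.

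*Step 1: from $P$ to $Q$.* Apply Lemma 1 with $R=Q$, $R'=P$ and $\varepsilon=1/n$ to each non-null cell $A$ of level $n$. Define the density $h_n$ by
$$h_nP=\sum_AQ(A)\,Q_A .$$
By construction, these densities have the following property.

(∗) If $q\ge0$ is a step function of level at most $n$ and $\int q\,dQ=1$, then $qh_nP$ and $qQ$ agree on the cells of level $n$, and their marginals are within $1/n$.

For a step cost $c$, put $\Phi_n(c)=J_P(ch_n,\kappa)$. We have $|\Phi_n(c)|\le\sup|c|$, and the step costs are separable in the supremum norm. Hence, along one subsequence, $\Phi_n(c)$ converges to a limit $\Phi(c)$ for every step cost $c$.

For large $n$, the norm of $ch_n$ under $P$ equals the norm of $c$ under $Q$. So $\Phi$ extends to a bounded linear functional on $L_1(Q,C(\mathsf U))$.

By (∗) with $q=1$ and Lemma 2, $J_P(ch_n,\gamma)\to J_Q(c,\gamma)$ for each $\gamma$. Inequality (1) then gives
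$$\Phi(c)\ge\inf_\gamma J_Q(c,\gamma)$$
for step costs, and by density for all $c\in L_1(Q,C(\mathsf U))$. The set $L_C(Q)$ is convex, and it is compact by Proposition 1. The separation theorem therefore yields $\Lambda\in\mathcal P(\mathbf\Gamma)$ with
$$\Phi=J_Q(\cdot,\Lambda).\tag{2}$$

*Step 2: from $Q$ to $P$.* Apply Lemma 1 with $R=P$, $R'=Q$ and $\varepsilon=1/l$ to the non-null cells of level $l$. Replace the $Q$-density of $\sum_AP(A)P_A$ by its conditional expectation on a sufficiently fine level. This gives a step function $q_l\ge0$ such that $q_lQ$ agrees with $P$ on the cells of level $l$ and has marginals within $2/l$ of the $\mu_i$.

Fix a step cost $c$. Choose $n_l$ in the subsequence, larger than $l$ and than the level of $q_l$, such that
$$|\Phi_{n_l}(cq_l)-\Phi(cq_l)|\le1/l.\tag{3}$$
By (∗), the probability measures $q_lh_{n_l}P$ agree with $P$ on the cells of level $l$, and their marginals converge to the $\mu_i$. Consequently the costs
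$$d_l=c\,(q_lh_{n_l}-1)$$
are bounded in $L_1(P,C(\mathsf U))$, and Lemma 2 gives $J_P(d_l,\gamma)\to0$ for every $\gamma$. Applying inequality (1) to $d_l$ and to $-d_l$, we obtain $J_P(d_l,\kappa)\to0$. Therefore
$$J_P(c,\kappa)=\lim_l\Phi_{n_l}(cq_l)=\lim_lJ_{q_lQ}(c,\Lambda)=J_P(c,\Lambda).$$
The second equality uses equations (2) and (3), and the third uses Lemma 2.

The measure $\Lambda$ does not depend on $c$, and step costs are dense. Hence $\kappa=\kappa_\Lambda\in L_C(P)$. ∎

## IV. A Bell Criterion for Memoryless Observations

We now decide when $L_C(P)$ is closed for channels that are used infinitely often.

The state is a parameter $\theta$ with law $\pi$ on a Borel space $\Theta$. Agent $i$ has a *type* $s_i=s_i(\theta)$, which is a Borel function of $\theta$ with values in a Borel space. Given $\theta$, the *letters* $\mathbf z_n=(z_{1,n},\dots,z_{N,n})$, $n\ge1$, are i.i.d. with law $p_\theta$. Here $p$ is a stochastic kernel on a product $\mathsf Z=\prod_i\mathsf Z_i$ of Borel alphabets. Agent $i$ observes
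$$y_i=(s_i,z_{i,1},z_{i,2},\dots).$$

We require the $i$th marginal of $p_\theta$ to be a kernel $\nu_i(\cdot|s_i)$ that depends only on the type. This can always be arranged by adding that marginal to the type, since the agent learns it from its own letters. Put $\bar p_\theta=\bigotimes_i\nu_i(\cdot|s_i)$, and define the largest maximal correlation
$$\rho(\theta)=\max_i\ \sup\bigl\{\|E[f(z_i)\,|\,\mathbf z_{-i}]\|_2:\ Ef=0,\ Ef^2\le1\bigr\},$$
where expectations are under $p_\theta$. The function $\rho$ is Borel, since it is a supremum of correlations over countably many pairs of simple functions.

**Assumption 2.**

- (a) The law of $(s_1,\dots,s_N)$ is absolutely continuous with respect to the product of its marginals.
- (b) For every $\theta$, the measures $p_\theta$ and $\bar p_\theta$ are equivalent.
- (c) For every $\theta$, $\rho(\theta)<1$.

*Remark 2.* Part (a) is automatic when $\Theta$ is countable. Part (b) holds when the agents see a common source letter through conditionally independent channels with positive densities. For finite alphabets, (b) implies (c). Indeed, the supremum is then attained, so $\rho(\theta)=1$ would make a nonconstant function of $z_i$ equal to a function of $\mathbf z_{-i}$. This would hold under $p_\theta$, and hence under the product measure $\bar p_\theta$, which is impossible.

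**Definition 2.** The family $\{p_\theta\}$ is *Bell local* if there are Borel maps $\phi_i$ such that, for $\omega$ uniform on $[0,1]$ and for $\pi$-almost every $\theta$,
$$\bigl(\phi_1(s_1(\theta),\omega),\dots,\phi_N(s_N(\theta),\omega)\bigr)\sim p_\theta .$$

For finite $\Theta$ and $\mathsf Z$, this asks for a joint law of finitely many variables $\phi_i(s,\omega)$ with prescribed marginals. That is a linear feasibility problem.

### A. Decoupling Blocks of Letters

For $B\subset\mathbb N$, let $\mathbb P_B$ be the law of $(\theta,\mathbf y)$ when the letters with indices in $B$ are drawn from $\bar p_\theta$ instead of $p_\theta$. Write $J_B$ for $J_{\mathbb P_B}$. Thus $\mathbb P_\emptyset=\mathbb P$, and $y_i$ has law $\mu_i$ under every $\mathbb P_B$.

**Lemma 3.** *Suppose that Assumption 2(a),(b) holds. Then the law of $\mathbf y$ under $\mathbb P_{(l,\infty)}$ is dominated for every $l\ge0$. Moreover, Assumption 1 holds, with $Q$ the law of $\mathbf y$ under $\mathbb P_{\mathbb N}$.*

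*Proof.* The measure $Q$ is dominated by (a), and $\mathbb P_{(l,\infty)}\ll\mathbb P_{\mathbb N}$ by (b).

For the last assertion, condition on $\theta$, and let $D_i$ be an event determined by the letters of Agent $i$. It suffices to show that $\bigcap_iD_i$ has positive probability under $p_\theta^{\otimes\mathbb N}$ whenever each $D_i$ does.

By martingale convergence, there is an $m$ such that, for each $i$, the conditional probability of $D_i$ given that agent's first $m$ letters exceeds $1-1/N$ on a set of positive measure. By (b), these $N$ sets occur together with positive probability. Conditioning on the first $m$ letters and using the union bound completes the proof. ∎

A *product cost* is a function
$$c=g_0(\theta)\prod_{i=1}^Ng_i(z_{i,1},\dots,z_{i,t},u_i),\tag{4}$$
where all factors are Borel and bounded by one in absolute value, and $g_i$ is continuous in $u_i$. Product costs span a dense subspace of $L_1(\mathbb P,C(\mathsf U))$.

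**Lemma 4.** *Let $c$ be a product cost, and let $\Lambda\in\mathcal P(\mathbf\Gamma)$.*

*(i) As $m\to\infty$, we have $J_{(m,\infty)}(c,\Lambda)\to J_\emptyset(c,\Lambda)$ and $J_{[1,m]}(c,\Lambda)\to J_{\mathbb N}(c,\Lambda)$.*

*(ii) Suppose that $g_0$ vanishes outside $\{\rho\le\rho_0\}$ for some $\rho_0<1$. Then, for disjoint finite sets $B_1,B_2,\dots$,*
$$\sum_j\bigl|J_{B_j}(c,\Lambda)-J_\emptyset(c,\Lambda)\bigr|^2\le N^2\max_{d\ge1}d\rho_0^{2d}.$$

*Proof.* By bounded convergence and Jensen's inequality, it suffices to consider a single policy $\gamma$. Put $f_i(y_i)=\int g_i\,\gamma_i(du_i|y_i)$, so that
$$J_B(c,\gamma)=\int g_0\prod_if_i\,d\mathbb P_B .$$

(i) If each $f_i$ depends only on $s_i$ and finitely many letters, both sequences are eventually equal to their claimed limits. In general, approximate $f_i$ in $L_1(\mu_i)$ by such functions bounded by one. The error is uniform in $B$, because the marginals $\mu_i$ do not depend on $B$.

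(ii) Condition on a value of $\theta$ with $\rho(\theta)\le\rho_0$. Let $M_Bf_i$ be obtained from $f_i$ by integrating out the letters in $B$. Let $T_i$ be conditional expectation given all letters of the other agents. Decoupling $B$ changes the expectation of $\prod_if_i$ by
$$\Delta_B=E\prod_iM_Bf_i-E\prod_if_i .$$
Replace the factors one at a time. In the $i$th difference, the other factors are bounded by one and depend only on the other agents' letters. Hence
$$|\Delta_B|\le\sum_i\|T_i(f_i-M_Bf_i)\|_2 .$$

Let $f_i=\sum_If_{i,I}$ be the Hoeffding decomposition over finite sets $I\subset\mathbb N$. The term $f_{i,I}$ depends only on the letters in $I$ and has mean zero in each of them. The same holds for $T_if_{i,I}$, so these images are mutually orthogonal. On $f_{i,I}$, the operator $T_i$ acts as a tensor product of $|I|$ operators of norm at most $\rho_0$; compare [18, Section 2].

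Since $f_i-M_Bf_i$ is the sum of the terms with $I\cap B\ne\emptyset$, we obtain
$$\Delta_B^2\le N\sum_i\ \sum_{I:\,I\cap B\ne\emptyset}\rho_0^{2|I|}\|f_{i,I}\|_2^2 .$$
A set $I$ meets at most $|I|$ of the sets $B_j$, and $\|f_i\|_2\le1$. Summing over $j$ and applying Jensen's inequality in $\theta$ gives the bound. ∎

### B. Characterization of Existence

The following theorem is the main result of this section.

**Theorem 3.** *Suppose that Assumption 2 holds. The following are equivalent.*

1. *The family $\{p_\theta\}$ is Bell local.*
2. *For all compact action spaces, $L_C(P)$ is closed.*
3. *For all compact action spaces, every integrable cost and every nonnegative lower semi-continuous cost has an optimal policy.*
4. *For all finite action spaces, every nonnegative integrable cost has an optimal policy.*

*If $\Theta$ and $\mathsf Z$ are finite and these conditions fail, then some bounded, continuous, nonnegative cost with finite action spaces has no optimal policy.*

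*Proof.* Proposition 2 gives (2)⇒(3), and (3)⇒(4) is immediate.

**(1)⇒(2).** Let $\kappa_{\Lambda_k}\to\kappa$. We construct a common randomization for $\kappa$ by replacing the late letters with simulated ones.

Draw $\gamma\sim\Lambda_k$ and independent uniform variables $\omega_1,\omega_2,\dots$. Let $\Lambda_{k,m}\in\mathcal P(\mathbf\Gamma)$ be the law of the random policy with components
$$y_i\mapsto\gamma_i\bigl(\cdot\,\big|\,s_i,z_{i,1},\dots,z_{i,m},\ \phi_i(s_i,\omega_{m+1}),\ \phi_i(s_i,\omega_{m+2}),\dots\bigr).$$
This law is well defined because our versions of the kernels are jointly Borel.

By compactness and a diagonal argument, pass to a subsequence in $k$ along which $\Lambda_{k,m}\to\Lambda^m$ for every $m$. Let $\Lambda$ be the limit of a subsequence of $\{\Lambda^m\}$. We claim that $\kappa=\kappa_\Lambda$.

Fix a product cost (4) whose factor $g_0$ vanishes outside $\{\rho\le\rho_0\}$ for some $\rho_0<1$. By Assumption 2(c), such costs still span a dense subspace. Given $\theta$, the simulated letters are i.i.d. with law $p_\theta$ and independent of the true letters. The cost involves only the first $t$ letters. Hence
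$$J_{(l,\infty)}(c,\Lambda_{k,m})=J_{(l,m]}(c,\Lambda_k),\qquad t\le l<m.\tag{5}$$

By Lemma 3 and Proposition 1, $J_{(l,\infty)}(c,\cdot)$ is continuous on $\mathbf\Gamma$. Letting $k\to\infty$ in (5), we find
$$D(l,m):=J_{(l,\infty)}(c,\Lambda^m)-J_\emptyset(c,\kappa)=\lim_k\bigl[J_{(l,m]}(c,\Lambda_k)-J_\emptyset(c,\Lambda_k)\bigr].$$
By Lemma 4(ii) and Fatou's lemma, $\sum_jD(l_j,m_j)^2<\infty$ for every sequence of disjoint intervals $(l_j,m_j]$ with $l_j\ge t$. It follows that
$$\varepsilon_l:=\sup_{m>l}|D(l,m)|\to0 ,$$
since otherwise we could choose infinitely many disjoint intervals on which $|D|$ is bounded away from zero.

Now let $m\to\infty$ along the subsequence that defines $\Lambda$. Continuity gives
$$|J_{(l,\infty)}(c,\Lambda)-J_\emptyset(c,\kappa)|\le\varepsilon_l .$$
Letting $l\to\infty$ and using Lemma 4(i), we get $J_\emptyset(c,\Lambda)=J_\emptyset(c,\kappa)$. The claim follows by density.

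**(4)⇒(1).** Suppose that $\{p_\theta\}$ is not Bell local. We first find a cost for which the letters are useful.

Give each $\mathsf Z_i$ a compact metrizable topology with the same Borel sets. Consider the team in which Agent $i$ observes only $s_i$ and acts in $\mathsf Z_i$. Its commonly randomized policies define kernels on $\mathsf Z$ given $\theta$, and all these kernels are Bell local. By Assumption 2(a) and Proposition 1, they form a convex $w^*$-compact subset of $L_1(\pi,C(\mathsf Z))^*$.

The kernel $p$ is not in this set. So there is $\beta\in L_1(\pi,C(\mathsf Z))$ for which $\iint\beta\,dp_\theta\,d\pi$ is strictly less than the optimal cost of that team. The strict inequality survives any perturbation $\beta'$ for which $\int\sup_{\mathbf z}|\beta-\beta'|\,d\pi$ is small enough. Approximating by a simple function of $\theta$, quantizing the alphabets, and adding a constant, we may therefore take
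$$\beta(\theta,\mathbf z)=b\bigl(\theta,e_1(z_1),\dots,e_N(z_N)\bigr).$$
Here $b\ge0$ is bounded, and each $e_i$ is a Borel map onto a finite set $\mathsf U_i$.

Use the sets $\mathsf U_i$ as action spaces in the original team, and put
$$v=\inf_\gamma J_\emptyset(b,\gamma),\qquad v_0=\inf_\gamma J_{\mathbb N}(b,\gamma).$$
Under $\mathbb P_{\mathbb N}$, the letters serve only as private randomization. Thus $v_0$ is the optimal cost when the agents observe only their types. The policy $u_i=e_i(z_{i,1})$ shows that $v<v_0$.

We now modify $b$ so that it rewards the use of late letters. Let $L_\theta=d\bar p_\theta/dp_\theta$, chosen jointly measurable. For positive weights with $\sum_{m\ge0}w_m=1$, define
$$c(\theta,\mathbf y,\mathbf u)=b(\theta,\mathbf u)\sum_{m\ge0}w_m\prod_{n=1}^mL_\theta(\mathbf z_n).\tag{6}$$
This cost is nonnegative and integrable, and
$$J_{\mathbb P}(c,\gamma)=\sum_{m\ge0}w_mJ_{[1,m]}(b,\gamma).\tag{7}$$

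Each $J_{[1,m]}(b,\gamma)$ is at least $v$, because the agents can produce decoupled letters by private randomization. By Lemma 4(i) and linearity, these numbers converge to $J_{\mathbb N}(b,\gamma)\ge v_0>v$. Hence $J_{\mathbb P}(c,\gamma)>v$ for every $\gamma$.

On the other hand, let $\gamma^{(k)}$ discard the first $k$ letters and apply $\gamma$ to the rest. Then $J_{[1,m]}(b,\gamma^{(k)})=J_\emptyset(b,\gamma)$ for $m\le k$. By (7), $J_{\mathbb P}(c,\gamma^{(k)})\to J_\emptyset(b,\gamma)$. Thus the infimum for $c$ equals $v$ and is not attained.

Finally, if $\Theta$ and $\mathsf Z$ are finite, then $L_\theta\le C$ for some constant $C\ge1$. With $w_m$ proportional to $(2C)^{-m}$, the series (6) converges uniformly, so $c$ is bounded and continuous. ∎

*Remark 3.* Take one-point alphabets, $\theta=(x,\mathbf y)$ and $s_i=y_i$. Then Theorem 3 recovers the static existence theorem of [7] for compact action spaces.

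*Remark 4.* The cost (6) depends on the observations, as the costs in [7] may. By (7), it can also be read as the ordinary cost $b(\theta,\mathbf u)$ for sensors that are conditionally independent during an initial period of unknown random length.

For two agents and countable $\Theta$, Assumption 2(c) is itself necessary for existence.

**Corollary 1.** *Let $N=2$, let $\Theta$ be countable with $\pi(\{\theta\})>0$ for all $\theta$, and suppose that Assumption 2(b) holds. Then optimal policies exist for all compact action spaces and all integrable costs if and only if $\{p_\theta\}$ is Bell local and $\rho(\theta)<1$ for all $\theta$.*

*Proof.* By Theorem 3, we need only find a cost with no optimal policy when $\rho(\theta_0)=1$ for some $\theta_0$. Condition on $\theta=\theta_0$.

Following Witsenhausen [23], choose centered, unit-variance functions of the two components of a letter with correlation close to one. Take the signs of their sums over a long block. By the central limit theorem, we can divide $\mathbb N$ into consecutive blocks and obtain signs $\alpha_k,\alpha'_k$, computed by the two agents from block $k$, such that
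$$\Pr(\alpha_k\ne\alpha_k')\le2^{-k},\qquad|E\alpha_k|\le1/2 .$$
The product $\sigma=\prod_k\alpha_k\alpha'_k$ converges almost surely. Take actions in $\{\pm1\}$ and the cost $1\{\theta=\theta_0,\ u_1u_2\ne\sigma\}$. The policies $u_1=\prod_{k\le m}\alpha_k$ and $u_2=\prod_{k\le m}\alpha_k'$ show that the infimum is zero.

If a deterministic policy $(f,g)$ attained it, then for every $m$ we would have
$$f\prod_{k\le m}\alpha_k=g\prod_{k\le m}\alpha'_k\prod_{k>m}\alpha_k\alpha_k'\quad\text{a.s.}$$
By (b), this identity remains true when the first $m$ blocks are decoupled. The first $m$ blocks of Agent 1 are then independent of all other variables, and they do not appear on the right. So $f=F_m\prod_{k\le m}\alpha_k$ almost surely, where the sign $F_m$ depends only on that agent's later blocks.

The conditional mean of $f$ given that agent's first $j$ blocks is therefore at most $2^{j-m}$ in absolute value, for every $m>j$. Martingale convergence gives $f=0$, which is impossible. ∎

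## V. Binary Symmetric Channels

Let $\theta=(s_1,s_2)$ be uniform on $\{0,1\}^2$, and put $\chi=(-1)^{s_1s_2}$. Let $\xi_1,\xi_2,\dots$ be independent fair signs, independent of $\theta$. Agent 1 observes $s_1$ and a noisy copy of each $\xi_n$. Agent 2 observes $s_2$ and a noisy copy of each $\chi\xi_n$. Each copy is flipped independently with probability $\delta\in(0,1/2)$. The one-letter law is the noisy Popescu–Rohrlich correlation [24],
$$p_\theta(z_1,z_2)=\tfrac14(1+r\chi z_1z_2),\qquad r=(1-2\delta)^2 .$$

With the state $x=(\theta,\xi_1,\xi_2,\dots)$, all spaces are compact, and the channels are conditionally independent and weakly continuous. Any finite number of letters satisfies the channel assumptions of [7].

**Theorem 4.** *If $\delta\ge\sin^2(\pi/8)$, then for all compact action spaces, every integrable cost and every nonnegative lower semi-continuous cost has an optimal policy. If $\delta<\sin^2(\pi/8)$, then with actions in $\{\pm1\}$ the continuous, $[0,2]$-valued cost*
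$$c=1\{u_1u_2\ne\chi\}\sum_{m\ge0}\ \prod_{n=1}^m\frac{1-r}{2(1+r\chi z_{1,n}z_{2,n})}$$
*has no optimal policy.*

*Proof.* Assumption 2 holds by Remark 2. The condition $\delta\ge\sin^2(\pi/8)$ is equivalent to $r\le1/2$. For signs $a_0,a_1,a'_0,a'_1$, the CHSH expression
$$H=a_0a'_0+a_0a'_1+a_1a'_0-a_1a'_1$$
takes only the values $\pm2$.

If $r\le1/2$, then $(1+rH)/16$ is a probability mass function, and under it $(a_{s_1},a'_{s_2})$ has law $p_\theta$. The family is Bell local, so $L_C(P)$ is closed by Theorem 3. Proposition 2 then applies, also to costs that depend on the whole state $x$.

If $r>1/2$, take $b=1\{u_1u_2\ne\chi\}$. Since $H\le2$, every policy based only on the types has cost at least $1/4$. The policy $u_i=z_{i,1}$ has cost $(1-r)/2<1/4$. Thus $v<v_0$ in the proof of Theorem 3. The displayed cost is a positive multiple of (6), with $w_m$ proportional to $((1-r)/2)^m$. ∎

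*Remark 5.* Throughout the range of existence in Theorem 4, the usual sufficient conditions fail.

- The empirical correlation of the two sequences tends to $\pm r\ne0$, so $P$ is singular to $\mu_1\otimes\mu_2$.
- By Lemma 3, every product of non-null events is non-null, so the agents have no nonconstant common observation.
- The policies $u_i=z_{i,n}$ have cost $(1-r)/2$ for $b$. In the topology of [7] they converge to independent fair coins, whose cost is $1/2$. So the expected cost is not lower semi-continuous.

*Remark 6.* Theorem 2 extends the negative conclusion to nonstationary channels, where the shift argument is unavailable. Let the crossover probabilities $\delta_n\in(0,1/2)$ satisfy $\liminf_n\delta_n<\sin^2(\pi/8)$. The proof of Lemma 3 gives Assumption 1 with $Q=\mu_1\otimes\mu_2$. Along a subsequence, the joint rules of the policies $u_i=z_{i,n}$ converge to $\kappa(\mathbf u|\mathbf y)=(1+r\chi u_1u_2)/4$ for some $r>1/2$.

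Suppose that $\kappa=\kappa_\Lambda$ $P$-almost everywhere. Choose the partitions so that $b$ is a step cost, and take the densities $h_n$ from the proof of Theorem 2. Lemma 2 gives
$$J_Q(b,\Lambda)=\lim_nJ_{h_nP}(b,\Lambda)=(1-r)/2<1/4,$$
which contradicts the CHSH inequality. Hence $L_C(P)$ is not closed, and some integrable cost with binary actions has no optimal policy.

## VI. Correlated Brownian Observations

The same phenomenon occurs on a finite time horizon. Let $\Theta$ be finite, with $\pi(\{\theta\})>0$ for all $\theta$. Given $\theta$, consider an $N$-dimensional Brownian motion on $[0,1]$ whose covariance matrix $\Sigma^\theta$ is positive definite with unit diagonal. Agent $i$ observes a type $s_i(\theta)$ and the path of the $i$th component.

**Theorem 5.** *This team has optimal policies for all compact action spaces and all integrable costs if and only if there are unit vectors $v_{i,s}$ in a Euclidean space such that*
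$$\Sigma^\theta_{ij}=\langle v_{i,s_i(\theta)},v_{j,s_j(\theta)}\rangle\qquad\text{for all }i,j,\theta .$$
*In particular, let $N=2$, $\theta=(s_1,s_2)\in\{0,1\}^2$ and $\Sigma^\theta_{12}=r(-1)^{s_1s_2}$ with $0<r<1$. Then the condition holds exactly when $r\le1/\sqrt2$.*

*Proof.* Integrating the Haar functions against the paths gives i.i.d. letters with law $\mathcal N(0,\Sigma^\theta)$. Each agent's letters are Borel functions of its path and determine that path. Assumption 2(a),(b) is clear. By Gebelein's inequality [25], applied to $z_i$ and its linear regression on $\mathbf z_{-i}$, positive definiteness gives (c). By Theorem 3, it remains to characterize Bell locality.

Given a local model, take $v_{i,s}=\phi_i(s,\cdot)\in L_2[0,1]$. These finitely many vectors have the required inner products. Conversely, given the vectors, take $\phi_i(s,\omega)=\langle v_{i,s},G(\omega)\rangle$ for a standard Gaussian vector $G$.

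In the special case, Tsirelson's argument [16] gives
$$4r=\langle v_{1,0},v_{2,0}+v_{2,1}\rangle+\langle v_{1,1},v_{2,0}-v_{2,1}\rangle\le2\sqrt2 .$$
For $r\le1/\sqrt2$, take $v_{1,0}=(1,0,0)$, $v_{1,1}=(0,1,0)$ and $v_{2,s}=(r,(-1)^sr,\sqrt{1-2r^2})$. ∎

Thus, for $1/2<r\le1/\sqrt2$, agents who observe the random walks built from the letters of Section V can lack an optimal policy. Agents who observe the Brownian scaling limit of those walks have one for every integrable cost.

## VII. Conclusion

For static teams with compact action spaces and the null rectangles of a dominated law, closedness of the commonly randomized strategic measures is necessary and sufficient for every integrable cost to have an optimal policy. For memoryless observations satisfying Assumption 2, closedness for all such action spaces is equivalent to Bell locality of a single letter.

We have not determined whether Assumption 1 can be removed from Theorem 2, or whether bounded costs suffice in that theorem. We also leave open what should replace Assumption 2(c) in a version of Corollary 1 for three or more agents.
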